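# Worst-Case Loss of Marton and Superposition Coding in Diamond Networks with Bit-Pipes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diamond networks are considered in which bit-pipes feed the relays and the relays share a discrete memoryless multiple access channel (MAC). With two relays, the single-letter rate of Marton and superposition coding is shown to be at least 3/4 of the capacity, and deterministic MACs are constructed on which the ratio approaches 3/4. The same constant holds for the $k$-letter extension, for every fixed $k$. For $M$ relays, with one codebook for each subset of relays, a guarantee is derived in terms of the capacity and the bit-pipe capacities. It is asymptotically tight when these grow in fixed positive rational proportions. The worst-case ratio of capacity to single-letter rate lies between $(M+3)/4$ and $(M+4)/4$. The extremal MACs come from random graphs, depend on $k$, and have very large input alphabets.

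## I. Introduction

In a diamond network [1], a source reaches a sink through parallel relays. We consider the version in which each relay is fed by a bit-pipe and the relays share a MAC. Dependent MAC inputs can carry more information than independent ones, but the dependence must be paid for with bit-pipe rate.

For two relays, Traskov and Kramer [2] created the dependence by Marton's coding and gave a multi-letter expression for the capacity. Kang, Liu and Chong [3] and Saeedi Bidokhti and Kramer [4] added a common message by superposition. The resulting single-letter rate is the capacity for the binary adder MAC [4], and for Gaussian MACs over part of the range of bit-pipe capacities [3], [4]. Marton's coding was extended to $M$ relays in [5]. We know of no published MAC for which the rate of [3], [4] is below capacity. In other networks, two-letter extensions are known to beat the Han–Kobayashi bound [6] and Marton's broadcast bound [7].

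We determine how far the rate of [3], [4] can be improved on discrete memoryless MACs: by a factor approaching 4/3, and never by more. A single-letter scheme pays for dependence anew in every channel use, whereas a longer code can pay once and reuse it. To exploit this, we build a MAC that accepts only inputs that are adjacent in a random graph and reveals one short piece of them at a time. A random set of accepted input pairs was used by Noorzad, Effros, Langberg and Ho [8] to show that a little cooperation can help a MAC greatly. The local sparsity of random graphs, on which our analysis rests, goes back to Erdős [9].

Section II gives the model. Section III bounds the single-letter rate from below in terms of the capacity. Section IV bounds it from above for deterministic MACs, and Section V constructs MACs on which the two bounds agree to first order. Sections VI and VII evaluate the result for two relays and for many relays.

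## II. Preliminaries

### A. Notation

Logarithms have base 2, $x^+=\max(x,0)$, and $[M]=\{1,\dots,M\}$. All alphabets are finite. We write $X=(X_1,\dots,X_M)$, $X_S=(X_i)_{i\in S}$, $\mathbf C=(C_1,\dots,C_M)$ and $C(S)=\sum_{i\in S}C_i$.

### B. Model

There are $M\ge2$ relays. The source maps a message of $NR$ bits to descriptions $V_1,\dots,V_M$ with $H(V_i)\le NC_i$. Relay $i$ maps $V_i$ to an input sequence $X_i^N$ of a memoryless MAC $p(y|x)$, and the sink decodes from $Y^N$. The capacity $C^\diamond$ is the supremum of the rates attainable with vanishing error probability. The MAC is *deterministic* if $Y$ is a function of $X$.

By the cut-set bound (see [4], [5]), some pmf $p(x)$ satisfies

$$I(X;Y|X_S)\ge \big(C^\diamond-C(S)\big)^+\quad\text{for all }S\subseteq[M].\tag{1}$$

### C. The Single-Letter Rate

For $M=2$, the rate of [4, Theorem 1], which also appears in [3, Theorem 2], is

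$$\max_{p(u,x_1,x_2)}\min\left\{\begin{array}{l}C_1+C_2-I(X_1;X_2|U),\\ C_2+I(X_1;Y|X_2U),\\ C_1+I(X_2;Y|X_1U),\\ \tfrac12\big(C_1+C_2+I(X;Y|U)-I(X_1;X_2|U)\big),\\ I(X;Y)\end{array}\right\}.\tag{2}$$

For general $M$ we allow one codebook for each nonempty $T\subseteq[M]$, as is done for multiple descriptions in [10]. Its index is sent to the relays in $T$, and it is superimposed on the codebooks of the proper supersets of $T$. Marton's coding may correlate all the codebooks.

Formally, take random variables $U_T$ and let $X_i$ be a function of $(U_T)_{T\ni i}$. Write $U_{>T}=(U_{T'})_{T'\supsetneq T}$. An *up-set* is a family $\mathcal S$ of nonempty subsets that is closed under taking supersets. The empty family is included. Put

$$\Gamma(\mathcal S)=\sum_{T\in\mathcal S}H(U_T|U_{>T})-H(U_{\mathcal S}).$$

Let $L$ be the supremum of the $R\ge0$ for which there are such variables and rates $R_T\ge0$ with

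$$\sum_{T\ni i}R_T\le C_i\quad\text{for all } i,\tag{3}$$

$$\sum_{T\in\mathcal S}R_T\ge\Gamma(\mathcal S)+\big(R-I(X;Y|U_{\mathcal S})\big)^+\quad\text{for all up-sets }\mathcal S.\tag{4}$$

The $k$-letter rate $L_k$ is $1/k$ times the value of $L$ for $k$ uses of the MAC with bit-pipes $k\mathbf C$. Product distributions give $L_k\ge L_1=L$.

*Remark 1.* For $M=2$, $L$ equals (2). Setting $U=U_{\{1,2\}}$ in (3)–(4) and using data processing gives the five terms of (2). The fourth comes from adding the constraints for the smallest nonempty and the largest up-set. Conversely, if $R$ is at most the minimum in (2), take $U_{\{1,2\}}=U$, $U_{\{i\}}=X_i$, $R_{\{1,2\}}=(R-I(X;Y|U))^+$ and $R_{\{i\}}=C_i-R_{\{1,2\}}$.

*Remark 2.* The covering and packing conditions of [5, Section III] imply (3)–(4) with only the singleton codebooks present. For $M\ge3$ we use (3)–(4) as a definition. None of our proofs needs its achievability.

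## III. Lower Bound

Fix $\bar R$ with $0\le\bar R\le C([M])$. For an ordering $\pi$ of the relays, let $S_j=\{\pi(1),\dots,\pi(j)\}$, and for the relay $i=\pi(j)$ put

$$\rho_i(\pi)=\big(\bar R-C(S_j)\big)^+.$$

Define

$$\Psi(\mathbf C,\bar R)=\max\Big\{\mathbb E\,h:\ \mathbb E\big(h-\rho_i(\pi)\big)^+\le C_i\text{ for all }i\Big\},\tag{5}$$

where the maximum is over finitely supported random pairs $(\pi,h)$ with $0\le h\le\bar R$. The function $\Psi$ is homogeneous of degree one.

**Theorem 1.** For every discrete memoryless MAC and every $\mathbf C$, we have $L\ge\Psi(\mathbf C,C^\diamond)$.

*Remark 3.* The proof uses only superposition and time-sharing. In a phase with ordering $\pi$ and rate $h$, relay $\pi(j)$ learns the first $j$ layers of a superposition code.

*Proof.* Put $\bar R=C^\diamond$. Let $X$ satisfy (1), and let $(\pi,h)$ attain (5), independently of $X$. Define

$$\ell_j=\big(h-(\bar R-C(S_j))^+\big)^+,\qquad T_j=[M]\setminus S_{j-1},$$

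so that $0=\ell_0\le\dots\le\ell_M=h$. Set $U_{[M]}=(\pi,h,X_{\pi(1)})$. For $T\ne[M]$, set $U_T=X_{\pi(j)}$ if $T=T_j$, and let $U_T$ be a dummy symbol otherwise. Take

$$R_T=\mathbb E\sum_j1\{T=T_j\}(\ell_j-\ell_{j-1}).$$

Relay $\pi(j)$ lies in $T_l$ exactly when $l\le j$. Hence $\sum_{T\ni i}R_T=\mathbb E(h-\rho_i(\pi))^+\le C_i$, which is (3).

We check (4) with $R=\mathbb E\,h$. For the empty up-set it follows from $I(X;Y)\ge\bar R\ge h$. Otherwise let $j^*$ be the largest $j$ with $T_j\in\mathcal S$. Given $(\pi,h)$, the variables $U_{>T_j}$ reveal exactly $X_{S_{j-1}}$, and $U_{\mathcal S}$ reveals exactly $X_{S_{j^*}}$. The chain rule gives $\Gamma(\mathcal S)=0$, and (1) gives

$$\sum_{T\in\mathcal S}R_T+I(X;Y|U_{\mathcal S})\ge\mathbb E\big[\ell_{j^*}+(\bar R-C(S_{j^*}))^+\big]\ge\mathbb E\,h.\qquad\blacksquare$$

We will also need the dual form of (5). For prices $\beta_i\ge0$, let

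$$g(\beta)=\max_{\pi,\ 0\le h\le\bar R}\Big[h-\sum_i\beta_i(h-\rho_i(\pi))^+\Big]=\max_\pi\int_0^{\bar R}\Big(1-\sum_{i:\rho_i(\pi)<x}\beta_i\Big)^+dx.\tag{6}$$

The second form holds because the bracket is concave in $h$ and vanishes at $h=0$.

**Proposition 1.** $\Psi(\mathbf C,\bar R)=\inf_{\beta\in(0,1]^M}\big[\sum_i\beta_iC_i+g(\beta)\big]$.

*Proof.* The attainable vectors of expectations in (5) form a compact convex set. The minimax theorem therefore gives the formula with the infimum over all $\beta\ge0$. Replacing $\beta_i$ by $\min(\beta_i,1)$ does not change the integral in (6), and $g$ is continuous. $\blacksquare$

## IV. An Upper Bound

We now show that $L_k$ obeys the same bound as codes that use few input symbols. Call a code an *$m$-symbol code* if every $X_{it}$ takes at most $m$ values. These values may depend on the relay $i$ and the time $t$. For a deterministic MAC, let

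$$\Phi_m(\beta)=\max\Big[H(Y)-\sum_i\beta_iI(X_i;Y)\Big],$$

where the maximum is over the pmfs $p(x)$ under which each $X_i$ takes at most $m$ values. Put $J=2^M-1$.

**Theorem 2.** For a deterministic MAC and $\beta\in(0,1]^M$, the quantity $\sum_i\beta_iC_i+\Phi_m(\beta)$ is an upper bound on

(a) every rate achievable by $m$-symbol codes;

(b) $L_k$, provided that $m\ge(2|\mathcal Y|^k)^{2^J}$.

*Remark 4.* The threshold in (b) does not depend on the input alphabets. The construction in Section V exploits this.

*Proof.* If every $X_{it}$ takes at most $m$ values, the chain rule gives

$$H(Y^N)-\sum_i\beta_iI(X_i^N;Y^N)\le\sum_{t=1}^N\Big[H(Y_t|Y^{t-1})-\sum_i\beta_iI(X_{it};Y_t|Y^{t-1})\Big]\le N\Phi_m(\beta).\tag{7}$$

Part (a) follows from (7), Fano's inequality $NR\le H(Y^N)+o(N)$, and $I(X_i^N;Y^N)\le NC_i$.

For (b) it suffices to treat $k=1$, since we may apply that case to $k$ uses of the MAC and then use (7) with $N=k$.

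List the nonempty subsets as $T_1,\dots,T_J$ in non-increasing order of $\beta(T)=\sum_{i\in T}\beta_i$. Proper supersets come earlier, so each $\{T_1,\dots,T_j\}$ is an up-set. Write $U_j=U_{T_j}$ and

$$\iota_j=I(U_j;Y,U^{j-1}\,|\,U_{>T_j}),\qquad w_j=\min\{1,\beta(T_j)\},$$

with $w_0=1$ and $w_{J+1}=0$. The MAC is deterministic, so $I(X;Y|U^j)=H(Y|U^j)$. Thus (4) and the chain rule give

$$R\le H(Y)+\sum_{l\le j}(R_{T_l}-\iota_l),\qquad j=0,\dots,J.$$

Average these inequalities with the weights $w_j-w_{j+1}$, which sum to one. By (3) we obtain

$$R\le\sum_i\beta_iC_i+F,\qquad F:=H(Y)-\sum_{j=1}^Jw_j\iota_j.\tag{8}$$

By Appendix A, we can change the pmf of $U^J$ so that $F$ does not decrease and $U^J$ takes at most $(2|\mathcal Y|)^{2^J}\le m$ values. We bound $F$ for this new pmf.

Let $j_0$ be the number of sets with $\beta(T)\ge1$, and put $Q=U^{j_0}$. For $j\le j_0$ we have $w_j=1$ and $\iota_j\ge I(U_j;Y|U^{j-1})$. For $j>j_0$ we have $w_j=\beta(T_j)$. Hence

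$$F\le H(Y|Q)-\sum_i\beta_i\sum_{j>j_0,\ T_j\ni i}\iota_j.$$

Fix $i$, and let $j>j_0$ with $T_j\ni i$. The collection $B_j=(Q,(U_l)_{l<j,\,T_l\ni i})$ contains $U_{>T_j}$ and is contained in $U^{j-1}$. Therefore $\iota_j\ge I(U_j;Y|B_j)$. These lower bounds sum to $I((U_T)_{T\ni i};Y|Q)\ge I(X_i;Y|Q)$, so

$$F\le H(Y|Q)-\sum_i\beta_iI(X_i;Y|Q)\le\Phi_m(\beta).\qquad\blacksquare$$

## V. A Deterministic MAC

The following theorem is our main result.

**Theorem 3.** Let $c_1,\dots,c_M,r,\lambda$ be positive integers with $r\le s\le2^\lambda$, where $s=\sum_ic_i$. Put $\mathbf C=\lambda\mathbf c$ and $d=4(s\lambda+M^2+1)$. For all positive integers $k$ and $m$ there is a deterministic MAC with $2^{r\lambda}+1$ outputs such that

$$C^\diamond\ge r\lambda-rM^2,\tag{9}$$

$$L_j\le\lambda\Psi(\mathbf c,r)+2M^2\log d,\qquad j=1,\dots,k.\tag{10}$$

The rate in (9) is achievable with zero error. The right side of (10) also bounds every rate achievable by $m$-symbol codes.

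*Remark 5.* Fix $\mathbf c$ and $r$, and let $\lambda\to\infty$. Since $C^\diamond\le\log|\mathcal Y|$, we have $C^\diamond/\lambda\to r$, while $L_k/\lambda\le\Psi(\mathbf c,r)+o(1)$. So Theorem 1 is asymptotically tight in every positive rational direction, even for $L_k$.

*Remark 6.* A point-to-point channel reaches capacity with $|\mathcal Y|$ input symbols. Here the output alphabet does not depend on $m$, so no function of $|\mathcal Y|$ bounds the number of input symbols needed to approach capacity. This applies to structured codes as well as random ones.

*Proof.* By enlarging $m$, we may assume $m\ge(2|\mathcal Y|^k)^{2^J}$, where $|\mathcal Y|=2^{r\lambda}+1$. Choose an integer $n$ with

$$n\ge4\log(Mm),\qquad 2^n\ge ns\lambda+1.\tag{11}$$

*a) Channel construction.* Let $\mathbb F$ be the field with $2^\lambda$ elements, and let $\mathcal C\subseteq\mathbb F^s$ be a Reed–Solomon code of dimension $r$. Fixing any $l$ coordinates leaves at most $2^{\lambda(r-l)^+}$ codewords. Split the $s$ coordinates into blocks of sizes $c_1,\dots,c_M$, one for each relay.

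Let $\mathcal B_i=(\mathbb F^{c_i})^n$, and regard $\mathcal B_1,\dots,\mathcal B_M$ as disjoint sets of vertices. Let $\mathcal Z$ be a set of $2^{nM^2}$ keys. Appendix B proves the following lemma.

**Lemma 1.** There are graphs $G_z$, $z\in\mathcal Z$, on $\bigcup_i\mathcal B_i$ with two properties:

1. Every tuple $(b_1,\dots,b_M)\in\prod_i\mathcal B_i$ is a clique of some $G_z$.
2. For every $z$, every set of at most $Mm$ vertices can be ordered so that each vertex is preceded by fewer than $d$ of its neighbors in $G_z$.

The input of relay $i$ is $x_i=(t_i,z_i,b_i)\in[n]\times\mathcal Z\times\mathcal B_i$, where $b_i=(b_{i1},\dots,b_{in})$. The MAC *accepts* its inputs if

- all $t_i$ equal some $t$ and all $z_i$ equal some $z$;
- $(b_1,\dots,b_M)$ is a clique of $G_z$;
- $(b_{1t},\dots,b_{Mt})\in\mathcal C$.

It then outputs $(b_{1t},\dots,b_{Mt})$. Otherwise it outputs an erasure $\bot$.

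*b) Encoding and decoding.* The message is a sequence of $n$ codewords of $\mathcal C$. Let $b_i$ collect their $i$th blocks. The source finds a key $z$ for which $(b_1,\dots,b_M)$ is a clique and sends $(z,b_i)$ to relay $i$. At time $t=1,\dots,n$, relay $i$ transmits $(t,z,b_i)$, and the sink receives the $t$th codeword.

This delivers $nr\lambda$ bits without error and uses $n(c_i\lambda+M^2)$ bits of pipe $i$. Add idle channel uses so that a block lasts $n(1+M^2/\lambda)$ uses on average. As $c_i\ge1$, the pipe constraints hold. The rate is $r\lambda/(1+M^2/\lambda)\ge r\lambda-rM^2$, which proves (9).

*c) Inputs with few symbols.* Let $\rho_i$ and $g$ be defined with $\bar R=r\lambda$, and fix $\beta\in(0,1]^M$. Suppose each $X_i$ takes at most $m$ values. Then at most $Mm$ vertices occur. For each key, order these vertices as in Lemma 1.

If $X$ is accepted with key $z$, let $\Pi$ be the order in which the relays' vertices appear in the ordering for $z$. Otherwise let $\Pi=\bot$. We have

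$$H(\Pi)\le\log(M!+1)\le(M-1)\log d.$$

Condition on $\Pi=\pi\ne\bot$, and put $h=H(Y|\Pi=\pi)\le r\lambda$. The input $X_i$ reveals $t$, $z$ and $b_i$. The vertex of every relay that precedes $i$ in $\pi$ is an earlier neighbor of $b_i$, so there are at most $d^{M-1}$ choices for all these vertices together. Each choice fixes the blocks of $Y$ that belong to $i$ and its predecessors, and leaves at most $2^{\rho_i(\pi)}$ codewords. Since mutual information is also nonnegative,

$$I(X_i;Y|\Pi=\pi)\ge\big(h-\rho_i(\pi)\big)^+-(M-1)\log d.$$

When $\Pi=\bot$ the output is constant. Averaging over $\Pi$ and using (6), we get

$$H(Y|\Pi)-\sum_i\beta_iI(X_i;Y|\Pi)\le g(\beta)+M(M-1)\log d.$$

Removing the conditioning changes each of the $M+1$ terms on the left by at most $H(\Pi)$. Hence

$$\Phi_m(\beta)\le g(\beta)+(2M+1)(M-1)\log d\le g(\beta)+2M^2\log d.$$

Insert this in Theorem 2 and take the infimum over $\beta$. Proposition 1 and the homogeneity of $\Psi$ give (10) and the claim on $m$-symbol codes. $\blacksquare$

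## VI. Networks with Two Relays

Let $M=2$ and $a_i=(\bar R-C_i)^+$, so that $a_1+a_2\le\bar R$. We claim that

$$\Psi(\mathbf C,\bar R)=\bar R-\frac{a_1a_2}{a_1+a_2},\tag{12}$$

where $0/0=0$. If some $a_i=0$, put relay $i$ last and take $h=\bar R$. Otherwise let $\tau$ be the probability that relay 1 is first. The two constraints in (5) imply

$$\mathbb E\,h\le\bar R-(1-\tau)a_1,\qquad \mathbb E\,h\le\bar R-\tau a_2.$$

So $\Psi$ is at most the right side of (12). That value is at least $\max(a_1,a_2)$, and it is therefore attained by a constant $h$ with $\tau=a_1/(a_1+a_2)$.

Theorem 1, and Theorem 3 with $\mathbf c=(1,1)$ and $r=2$, now give the following.

**Corollary 1.** For two relays and every discrete memoryless MAC, the rate (2) satisfies

$$C^\diamond-L\le\frac{a_1a_2}{a_1+a_2}\le\frac14C^\diamond\le\frac14\log|\mathcal Y|,\qquad a_i=(C^\diamond-C_i)^+.$$

For all positive integers $\lambda$ and $k$ there is a deterministic MAC with $4^\lambda+1$ outputs for which, at $C_1=C_2=\lambda$,

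$$C^\diamond\ge2\lambda-8,\qquad \max_{j\le k}L_j\le\tfrac32\lambda+8\log(8\lambda+20).$$

In particular, the infimum of $L_k/C^\diamond$ over all two-relay networks with $C^\diamond>0$ is $3/4$ for every $k$.

*Remark 7.* The additive loss in this example is $\frac14\log|\mathcal Y|-O(\log\log|\mathcal Y|)$. The upper bounds of [4] lie between $C^\diamond$ and $C_1+C_2$, so here they are within 8 bits of capacity. No better converse can close the gap between the bounds of [4].

*Remark 8.* The MAC has to depend on $k$, because $\sup_kL_k=C^\diamond$ for a fixed two-relay network [2].

Large input alphabets are also unavoidable. Appendix C derives the next bound from Dueck's wringing argument [11], which was applied to cooperating encoders in [12].

**Proposition 2.** For two relays and every discrete memoryless MAC,

$$C^\diamond-L\le\sqrt{(C_1+C_2-C^\diamond)\log\big(|\mathcal X_1||\mathcal X_2|\big)}.$$

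Any example with the rates in Corollary 1 thus needs $\log(|\mathcal X_1||\mathcal X_2|)=\Omega(\lambda^2)$. For $k=1$, condition (11) allows $n=O(\lambda)$, so our construction attains this order.

## VII. Networks with Many Relays

Let $\kappa_{M,k}$ be the supremum of $C^\diamond/L_k$ over all discrete memoryless MACs with $M$ inputs and all $\mathbf C$ with $C^\diamond>0$.

**Corollary 2.** For all $M\ge2$ and $k\ge1$,

$$\frac{M+3}{4}\le\kappa_{M,k}\le\frac{M+4}{4}.$$

The lower bound already holds for deterministic MACs with equal bit-pipes.

*Proof.* Appendix D shows that $\Psi(\mathbf C,\bar R)\ge4\bar R/(M+4)$. With Theorem 1, this gives the upper bound.

For the lower bound, take $\mathbf c=(1,\dots,1)$ and $r=\lfloor M/2\rfloor+1$. In every ordering, $M-r+1$ relays have $\rho_i=0$ and one has $\rho_i=1$. Summing the constraints in (5) gives $(M-r+2)\,\mathbb E\,h-1\le M$. Letting $\lambda\to\infty$ in Theorem 3, we obtain

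$$\kappa_{M,k}\ge\frac{r(M-r+2)}{M+1}\ge\frac{M+3}{4}.\qquad\blacksquare$$

*Remark 9.* The loss is unbounded in $M$ even without the Reed–Solomon constraint. Take $\mathbf c=(1,\dots,1)$ and $r=M$, so that $\mathcal C=\mathbb F^M$. Since $\sum_{j=0}^{M-1}(h-j)^+\ge h^2/2$ for $0\le h\le M$, we have $\Psi\le\sqrt{2M}$. The capacity is then close to the total pipe rate $M\lambda$, while $L_k\le(\sqrt{2M}+o(1))\lambda$.

## VIII. Conclusion

We determined the worst-case loss of Marton and superposition coding on two-relay diamond networks with a discrete memoryless MAC. It is one quarter of the capacity, it is approached by deterministic MACs, and no fixed number of letters reduces it. For $M$ relays we found an asymptotically tight guarantee and located the worst-case ratio in an interval of length $1/4$. We did not determine this ratio exactly for $M\ge3$. Our examples say nothing about Gaussian MACs or MACs with small alphabets.

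## Appendix A: Cardinality Bound for Theorem 2

Keep the alphabets of the $U_j$ and the relay functions fixed, so that $Y=f(U^J)$ for a fixed $f$. For a pmf $p$ of $U^J$ and kernels $\mu_j(u_j|u_{>T_j})$, define

$$F(p,\mu)=H(Y)-\sum_jw_j\,\mathbb E\log\frac{p(U_j|Y,U^{j-1})}{\mu_j(U_j|U_{>T_j})}.$$

The quantity in (8) is $F(p)=\max_\mu F(p,\mu)$. Recall that $w_j>0$ for $j\le J$. Set $W_J(y,u^J)=1\{y=f(u^J)\}$ and

$$W_{j-1}(y,u^{j-1})=\Big(\sum_{u_j}\mu_j(u_j|u_{>T_j})\,W_j(y,u^j)^{1/w_j}\Big)^{w_j}.\tag{13}$$

Jensen's inequality gives

$$\mathbb E\Big[\log W_j(Y,U^j)-w_j\log\frac{p(U_j|Y,U^{j-1})}{\mu_j(U_j|U_{>T_j})}\Big]\le\mathbb E\log W_{j-1}(Y,U^{j-1})$$

and $H(Y)+\mathbb E\log W_0(Y)\le\log\sum_yW_0(y)$. Equality holds in all of these for

$$p(y)\propto W_0(y),\qquad p(u_j|y,u^{j-1})\propto\mu_j(u_j|u_{>T_j})\,W_j(y,u^j)^{1/w_j},\tag{14}$$

and this pmf satisfies $Y=f(U^J)$. Summing the inequalities shows that $\max_pF(p,\mu)=\log\sum_yW_0(y)$.

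Now fix $p$, and take $\mu$ with $F(p,\mu)=F(p)$. We construct kernels $\mu_j'$ and sets $\mathcal A_j$ of sequences $u^j$, starting from the set $\mathcal A_0$ that contains only the empty sequence.

Given $\mathcal A_{j-1}$, consider a value $v$ of $u_{>T_j}$ that occurs in it. The kernel $\mu_j(\cdot|v)$ enters at most $|\mathcal Y||\mathcal A_{j-1}|$ of the sums (13) with $u^{j-1}\in\mathcal A_{j-1}$. By Carathéodory's theorem, some pmf $\mu_j'(\cdot|v)$ on at most $|\mathcal Y||\mathcal A_{j-1}|+1$ points preserves all these sums. For other $v$, keep $\mu_j$. Let

$$\mathcal A_j=\{u^j:\ u^{j-1}\in\mathcal A_{j-1},\ \mu_j'(u_j|u_{>T_j})>0\}.$$

Then $|\mathcal A_j|\le2|\mathcal Y||\mathcal A_{j-1}|^2$, so $|\mathcal A_J|\le(2|\mathcal Y|)^{2^J}$.

Let $W_j'$ be defined by (13) from $\mu'$. Backward induction on $j$ shows that $W_j'=W_j$ on $\mathcal Y\times\mathcal A_j$. In particular $W_0'=W_0$. The pmf $p'$ given by (14) for $\mu'$ is supported on $\mathcal A_J$, and

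$$F(p')\ge F(p',\mu')=\log\sum_yW_0(y)\ge F(p,\mu)=F(p).\qquad\blacksquare$$

## Appendix B: Proof of Lemma 1

Include each pair of vertices in each $G_z$ independently with probability $2^{-n}$.

A fixed tuple is a clique of no $G_z$ with probability

$$\Big(1-2^{-n\binom M2}\Big)^{2^{nM^2}}\le\exp(-2^n).$$

There are $2^{ns\lambda}$ tuples. By (11), property 1 fails with probability at most $e^{-1}$.

There are at most $2^{ns\lambda}$ vertices. By (11), a fixed set of $l\le Mm$ vertices spans at least $dl/2$ edges of $G_z$ with probability at most

$$(l^22^{-n})^{dl/2}\le2^{-ndl/4}.$$

The probability that this happens for some key and some nonempty set is at most

$$\sum_{l\ge1}2^{nl(M^2+s\lambda-d/4)}=\sum_{l\ge1}2^{-nl}\le\tfrac13.$$

As $e^{-1}+\frac13<1$, some choice of graphs avoids both events. For that choice, every nonempty set of at most $Mm$ vertices contains a vertex with fewer than $d$ neighbors in the set. Put that vertex last, remove it, and repeat. This gives property 2. $\blacksquare$

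## Appendix C: Proof of Proposition 2

We may assume $C^\diamond>0$. Fix $0<R<C^\diamond$ and put

$$\Delta=C_1+C_2-R,\qquad\Lambda=\log(|\mathcal X_1||\mathcal X_2|),\qquad\delta=\sqrt{\Delta\Lambda}.$$

By Fano's inequality, reliable codes of rate $R$ satisfy the multi-letter bounds of [2] (see also [4, Section IV]):

$$I(X_1^N;X_2^N)\le N\Delta+o(N),\qquad NR\le NC(S)+I(X^N;Y^N|X_S^N)+o(N)$$

for $S=\emptyset,\{1\},\{2\}$.

Start with a constant $V$. As long as some $t$ has $I(X_{1t};X_{2t}|V)>\delta$, append $(X_{1t},X_{2t})$ to $V$. By the chain rule, each step lowers $I(X_1^N;X_2^N|V)$ by more than $\delta$. The process thus stops with

$$H(V)\le\Lambda(N\Delta+o(N))/\delta=N\delta+o(N).$$

Since $V$ is a function of $X^N$ and the MAC is memoryless,

$$I(X^N;Y^N|X_S^N)\le H(V)+\sum_tI(X_{1t}X_{2t};Y_t|X_{S,t},V).$$

Choose $t$ uniformly and set $U=(V,t)$, $X_i=X_{it}$ and $Y=Y_t$. Then $I(X_1;X_2|U)\le\delta$, and $C(S)+I(X;Y|X_SU)\ge R-\delta-o(1)$ for each of the three sets $S$. As $C_1+C_2\ge R$, all five terms of (2) are at least $R-\delta-o(1)$. Let $N\to\infty$ and then $R\to C^\diamond$. $\blacksquare$

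## Appendix D: A Lower Bound on $\Psi$

Let $a=4/(M+4)$ and $\phi(x)=(a-(1-x)^+)^+$. This function is zero on $[0,1-a]$, has slope one on $[1-a,1]$, and equals $a$ afterwards.

Fix $\beta\in(0,1]^M$. Number the relays so that $C_i/\beta_i$ is non-decreasing, and put $\sigma_i=\beta_i+\dots+\beta_M$, with $\sigma_{M+1}=0$. In (6), take $\pi$ to be the identity and substitute $x=\bar R-t$. For $C([i-1])\le t<C([i])$, the integrand is $(1-\sigma_i)^+$. Therefore

$$a\bar R-g(\beta)\le\sum_iC_i\,\phi(\sigma_i).$$

By Proposition 1, the claim $\Psi\ge a\bar R$ follows if $\sum_iC_i(\phi(\sigma_i)-\beta_i)\le0$. By summation by parts, it suffices to show for each $l$ that

$$D_l:=\sum_{i\ge l}\beta_i\big(\phi(\sigma_i)-\beta_i\big)\le0.$$

Put $b=\phi(\sigma_l)\le a$ and $\delta_i=\phi(\sigma_i)-\phi(\sigma_{i+1})$, so that $\sum_{i\ge l}\delta_i=b$. On $[\sigma_{i+1},\sigma_i]$ we have $\phi(\sigma_i)-\phi(x)\le\min(\delta_i,\sigma_i-x)$. Integrating gives

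$$\beta_i\phi(\sigma_i)\le\int_{\sigma_{i+1}}^{\sigma_i}\phi(x)\,dx+\beta_i\delta_i-\tfrac12\delta_i^2.$$

Also $\int_0^{\sigma_l}\phi(x)\,dx=b\sigma_l-b(1-a)-b^2/2$. Hence

$$D_l\le-b(1-a)-\tfrac12b^2+\sum_{i\ge l}\Big[\beta_i(b+\delta_i)-\beta_i^2-\tfrac12\delta_i^2\Big].$$

Each bracket is at most $(b+\delta_i)^2/4-\delta_i^2/2\le b^2/4+b\delta_i/2$. It follows that

$$D_l\le-b(1-a)+\tfrac14Mb^2\le b\Big(a\,\frac{M+4}{4}-1\Big)=0.\qquad\blacksquare$$
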